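\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Price bounds at polynomial cost in the Uncertain Volatility Model\\ with few uncertain factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study European options on $d$ assets in the Uncertain Volatility Model when the uncertainty is confined to a fixed number of directions and satisfies a Cordes-type condition. This condition does not restrict the width of the uncertainty set when, in a nondegenerate model, the uncertain parameters are the volatility of one asset and a bounded number of its correlations, or the volatility of one common factor. For locally Lipschitz payoffs whose values and gradients have polynomial growth, we construct a Monte Carlo method which encloses the robust price in a confidence interval of length $\epsilon$, at an expected cost polynomial in $d$ and $1/\epsilon$. The payoff may depend on all the assets and is accessed only through its values. No optimization over policies is involved. The method also evaluates, with a guaranteed error, the a posteriori correction of Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes, so that their upper bound remains valid after numerical evaluation. The main ingredient is a multilevel Picard scheme for the Gamma term in which nested simulations inherit samples of the distant future from their ancestors. The exponent of the polynomial is large, and the result is one of complexity.
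\end{abstract}

\section{Introduction}

The robust price of a European option in the Uncertain Volatility Model (UVM) is its largest expected discounted payoff over all volatility and correlation processes that stay in a prescribed set \cite{ALP95,GV02}. It solves the Black-Scholes-Barenblatt (BSB) equation, whose nonlinearity acts on second derivatives. We ask when this price can be enclosed in an interval of length $\epsilon$, with guaranteed confidence, at a cost polynomial in $1/\epsilon$ and in the number $d$ of assets.

Lower bounds are easy to certify, since any admissible control can be simulated. Upper bounds are harder. The martingale dual of \cite{HLR16} requires a maximization over control sequences on every path. Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes \cite{ACLLS} bound the price by a smooth candidate plus a correction driven by its residual. This correction is again the value of a control problem in dimension $d$. As they point out in \cite[Section~4.4]{ACLLS}, a numerically optimized control underestimates it, and the reported number is then no longer an upper bound. What is missing is a way of evaluating such control problems with an error that can be bounded.

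Regression and neural-network methods \cite{FTW11,BEJ19,Abb+26,ZL26} apply to fully nonlinear equations, but their accuracy depends on an approximation space and, for networks, on the success of training. Nested simulation \cite{BG97,KMN02} avoids both issues, at a cost exponential in the number of dates and hence in a power of $1/\epsilon$. Multilevel Picard methods have polynomial cost for semilinear equations \cite{EHJK21,HJKNW20}, for a class of gradient-dependent nonlinearities \cite{HJK22} (see \cite{HN25} for a limitation), and for discounted Bellman equations in discrete time \cite{BJKK23}. Nested and branching estimators have been proposed for fully nonlinear equations \cite{War18,NPP23}. We are not aware, however, of a published bound that is polynomial in both $d$ and $1/\epsilon$ for a BSB equation with a general payoff.

We prove such a bound when the uncertainty acts on a fixed number $k$ of directions and satisfies a Cordes-type condition (Theorem~\ref{thm:main}). For one uncertain asset, or one uncertain common factor, the condition holds for every volatility band in a nondegenerate model. The maturity is arbitrary, the payoff needs no convexity or low-dimensional structure, and the control observes all the assets. We deduce confidence intervals for the price and a guaranteed evaluation of the upper bound of \cite{ACLLS}. Some restriction on the uncertainty is necessary: with $d$ uncertain assets, exponentially many payoff evaluations may be needed (Proposition~\ref{prop:lower}).

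The starting point is classical. Under a Cordes-type condition, the Gamma term solves a fixed-point equation which is a contraction in $L^2$ \cite{Cor56,SS16}; for two operators, an $L^2$ theory without smallness goes back to \cite{BE79}. Thus about $\log(1/\epsilon)$ Picard iterations suffice, and we combine them by the multilevel telescoping of \cite{EHJK21,BJKK23}. The difficulty is that the Gamma is a singular integral in time. It receives contributions from about $\log(1/\epsilon)$ time scales, and sampling all of them at every iteration leads to a bound of order $\epsilon^{-c\log\log(1/\epsilon)}$. We remove this loss by showing that the contribution of a given scale can be estimated from slightly outdated information, with an operator-norm error that does not depend on the number of scales or on $d$. A nested simulation can then reuse the long-range samples of its parent. The separation of near and far contributions recalls fast multipole methods \cite{GR87}, and we use randomly shifted grids as in \cite{Aro98}. The resulting scheme and its analysis are the new part of this work.

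The exponent that we obtain is large, and we report no numerical experiments. For several uncertain assets the Cordes-type condition is a real restriction, and we do not know whether it can be removed.

\bigskip
Section~\ref{sec:model} presents the model and the results. Section~\ref{sec:fixed} derives and discretizes the fixed-point equation. Section~\ref{sec:mc} constructs the estimator and bounds its error and cost. Technical proofs are collected in Appendix~\ref{app}.

\paragraph{Notation.}
We write $\mathbb S^k$ for the symmetric $k\times k$ matrices, and $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $q\ge0$ and a locally Lipschitz function $\varphi$ on $\R^k$, set
\[
\|\varphi\|_q:=\operatorname*{ess\,sup}_{y\in\R^k}e^{-q|y|}\bigl(|\varphi(y)|+|\nabla\varphi(y)|\bigr).
\]
The constant $C$ may change from line to line. It never depends on $d$, on the accuracy, or on the discretization parameters.

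\section{The Uncertain Volatility Model with few uncertain factors}\label{sec:model}

\subsection{The control problem}

Fix $k,d\ge1$ and $T>0$, and let $(W,Z)$ be a standard Brownian motion in $\R^k\times\R^d$. Let $A\subset\R^{k\times k}$ be nonempty and compact, and let $b:A\to\R^k$ be continuous. We denote by $\mathcal A$ the set of $A$-valued processes that are progressively measurable for the augmented filtration of $(W,Z)$. For $\alpha\in\mathcal A$, set
\[
Y_t^\alpha:=\int_0^tb(\alpha_s)\,ds+\int_0^t\alpha_s\,dW_s .
\]
The process $Y^\alpha$ carries the uncertain factors and $Z$ the remaining risk. Given a terminal reward $g$ and a running reward $h$, we wish to compute
\begin{equation}\label{eq:U}
U:=\sup_{\alpha\in\mathcal A}\E\Bigl[g(Y_T^\alpha,Z_T)+\int_0^Th(t,Y_t^\alpha,Z_t)\,dt\Bigr].
\end{equation}
Since the control observes $Z$, this problem does not reduce to dimension $k$. Its BSB equation, in $k+d$ space variables, is
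\begin{equation}\label{eq:BSB}
\partial_tv+\tfrac12\Delta_zv+H(\nabla_y^2v,\nabla_yv)+h=0,
\qquad
H(\Gamma,\pi):=\max_{a\in A}\bigl\{\tfrac12\Tr[\Gamma aa^\top]+b(a)^\top\pi\bigr\}.
\end{equation}
We make two assumptions.
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*]
\item There exist a positive definite $\Sigma_0\in\mathbb S^k$, linearly independent $\Sigma_1,\dots,\Sigma_m\in\mathbb S^k$, and $\kappa_0\in[0,1)$ such that
\[
\sum_{i=1}^m(\xi^\top\Sigma_i\xi)^2\le(\xi^\top\Sigma_0\xi)^2,\qquad\xi\in\R^k,
\]
and every $a\in A$ satisfies $aa^\top=\Sigma_0+\sum_{i=1}^m\theta_i(a)\Sigma_i$ with $|\theta(a)|\le\kappa_0$.
\item The rewards are Borel and locally Lipschitz in $y$, and for some $q\ge0$ and $L>0$,
\[
\E\|g(\cdot,Z_T)\|_q^2\le L^2,\qquad\sup_{t\le T}\E\|h(t,\cdot,Z_t)\|_q^2\le L^2 .
\]
\end{enumerate}
Assumption (H1) implies $aa^\top\ge(1-\kappa_0)\Sigma_0$. Assumption (H2) asks for no regularity in $(t,z)$.

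\begin{lemma}\label{lem:examples}
Assumption \textup{(H1)} holds in each of the following cases, where $c=aa^\top$ and $a$ ranges over $A$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The matrices $c$ lie on a segment with positive definite endpoints. In particular, $k=1$ and $0\notin A$.
\item $|\Sigma_0^{-1/2}c\,\Sigma_0^{-1/2}-I|\le\kappa_0<1$ for some positive definite $\Sigma_0$.
\item $c=\begin{pmatrix}v&\varrho^\top\\ \varrho&I_{k-1}\end{pmatrix}$ with $v\le\bar\sigma^2$ and $v-|\varrho|^2\ge s_0^2>0$. One may then take $\kappa_0^2=1-(s_0/\bar\sigma)^4$.
\item $k=2$, both volatilities lie in $[\underline\sigma,2\underline\sigma]$ with $\underline\sigma>0$, and the correlation lies in $[-\frac12,\frac12]$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{Main result}

We use the real-number model of computation. Arithmetic operations, comparisons, integer parts, elementary functions, draws of a scalar uniform or Gaussian variable, and evaluations of the $k$-dimensional Hamiltonian $H$ each count as one operation.

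\begin{theorem}[Polynomial cost]\label{thm:main}
Assume \textup{(H1)} and fix $q\ge0$. There exist $p$, depending only on $(k,q,\kappa_0)$, and $C$, depending only on $k$, $q$, $T$, $\max|b|$ and the quantities in \textup{(H1)}, with the following property. For every $d\ge1$, every $\epsilon\in(0,1)$ and all rewards satisfying \textup{(H2)}, the algorithm of Section~\ref{sec:mc} returns a random variable $\widehat U$ such that
\[
\E|\widehat U-U|^2\le\epsilon^2L^2 .
\]
In expectation, it uses at most $C\epsilon^{-p}$ evaluations of $g$ and $h$, and at most $Cd\,\epsilon^{-p}$ other operations.
\end{theorem}

The constants are computable from the parameters, since regularity theory enters the proof only qualitatively. By the Chebyshev and Hoeffding inequalities, the median $\widehat U_\delta$ of an odd number, at least $8\log(1/\delta)$, of independent runs with accuracy $\epsilon/2$ satisfies
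\begin{equation}\label{eq:conf}
\mathbb P\bigl(|\widehat U_\delta-U|\le\epsilon L\bigr)\ge1-\delta .
\end{equation}

\subsection{Price bounds and a posteriori error control}

Consider $d$ assets with short rate $r$, spot $x_0$ and instantaneous covariance $\diag(\sigma)\rho\diag(\sigma)$. The robust price of a payoff $G$ is $V:=\sup\E[e^{-rT}G(X_T)]$. It depends on the admissible volatility matrices only through the corresponding covariances \cite{GV02,Abb+26}. We single out three models.
\begin{enumerate}[label=\textbf{(M\arabic*)},leftmargin=*]
\item \emph{One uncertain asset.} The volatility $\sigma^1$ and at most $k_0$ of the correlations $\rho^{1j}$ range over prescribed closed intervals. All other parameters are known and may be arbitrary. Throughout these intervals the covariance is positive definite, and the variance rate of the first log-price conditionally on the others is at least $s_0^2>0$.
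\item \emph{One uncertain common factor.} The covariance is $c+\varsigma^2\mathbf 1\mathbf 1^\top$, where $c$ is known and positive definite, and $\varsigma$ ranges over a compact interval of $(0,\infty)$. Here all the volatilities and correlations vary together.
\item \emph{Two uncertain assets.} The volatilities and the correlation of two assets range over intervals as in Lemma~\ref{lem:examples}(iv). The other assets are uncorrelated with these two and have a known positive definite covariance.
\end{enumerate}
Both two-dimensional uncertainty sets tested in \cite{ACLLS} are allowed in (M3).

Each model can be written as
\begin{equation}\label{eq:reduced}
\log X_t=\log x_0+\nu t+D_1Y^\alpha_t+D_2Z_t,
\end{equation}
with a fixed vector $\nu$, fixed matrices $D_1,D_2$, and (H1) in force. In (M2) take $k=1$ and $D_1=\mathbf 1$, and in (M3) take for $Y$ the first two log-returns. In (M1), write the last $d-1$ log-prices as a linear image of a standard Brownian motion $\widetilde Z$, plus a drift. The covariance vector between the first log-price and $\widetilde Z$ stays in a fixed subspace of dimension $k-1\le k_0+1$. Let $Y$ consist of the first log-return and the coordinates of $\widetilde Z$ in an orthonormal basis of that subspace, and let $Z$ contain the remaining coordinates. Then Lemma~\ref{lem:examples}(iii) applies. In all three models $H$ is explicit, because the function to be maximized is linear in the correlations and quadratic in at most two volatilities.

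\begin{corollary}[Confidence interval for the price]\label{cor:price}
Consider one of \textup{(M1)--(M3)}, with $r$, $T$ and the parameters $k_0$, $s_0$, $\underline\sigma$ or the range of $\varsigma$ fixed, and with spots and volatilities bounded uniformly in $d$. Let $G$ be locally Lipschitz with $|G(x)|+|\nabla G(x)|\le L_0(1+|x|)^{q_0}$, where $L_0\ge1$ and $q_0\geq0$. There are $C$ and $p'$, independent of $d$, $L_0$ and $G$, such that for all $\epsilon,\delta\in(0,1)$ an interval of length $\epsilon$ containing $V$ with probability at least $1-\delta$ can be computed with at most
\[
C\,(dL_0/\epsilon)^{p'}\log(2/\delta)
\]
operations and evaluations of $G$, in expectation.
\end{corollary}

\begin{proof}
By \eqref{eq:reduced}, $V$ has the form \eqref{eq:U} with $h=0$. The rows of $D_1$ and $D_2$ are bounded uniformly in $d$. Hence, for some $q$ independent of $d$,
\[
\|g(\cdot,z)\|_q\le CL_0\Bigl(\sum_{i=1}^de^{2(D_2z)^i}\Bigr)^{(q_0+1)/2}+CL_0,
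\]
and (H2) holds with $L=CL_0d^{(q_0+1)/2}$. The matrices $D_1,D_2$ are computed in $O(d^3)$ operations, and one evaluation of $g$ takes $O(d^2)$ operations and one evaluation of $G$. Apply \eqref{eq:conf} with accuracy $\epsilon/(2L)$.
\end{proof}

Next, let $w\in\mathcal C_b^{2,3}([0,T]\times\R^d)$ be a candidate in logarithmic coordinates, and let $\mathcal R(w)$ be its residual in the BSB equation of the $d$ assets. For a payoff that is Lipschitz in these coordinates, the bound of \cite[Section~4.2]{ACLLS}, which follows from It\^o's formula, reads $V\le w(0,\log x_0)+\varepsilon(w)$, where
\[
\varepsilon(w):=\sup\E\Bigl[e^{-rT}\bigl(G(X_T)-w(T,\log X_T)\bigr)+\int_0^Te^{-rt}\mathcal R(w)(t,\log X_t)\,dt\Bigr].
\]
Under \eqref{eq:reduced} this is a problem of the form \eqref{eq:U}. Therefore \eqref{eq:conf} gives the following statement.

\begin{corollary}[Guaranteed a posteriori upper bound]
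Assume \eqref{eq:reduced} and \textup{(H1)}. Let $G$ and $w$ be as above, and let $L(w)$ be a constant with which the discounted terminal mismatch and residual satisfy \textup{(H2)}. With $C\epsilon^{-p}\log(2/\delta)$ evaluations of these two functions in expectation, one computes $\widehat\varepsilon$ such that, with probability at least $1-\delta$,
\[
V\le w(0,\log x_0)+\widehat\varepsilon+\epsilon L(w)\le w(0,\log x_0)+\varepsilon(w)+2\epsilon L(w).
\]
\end{corollary}

The safety margin is proportional to $L(w)$, whereas the number of evaluations does not depend on it. The next result, proved in Appendix~\ref{app} by a standard hidden-bump argument, shows that polynomial cost cannot be expected for all uncertainty sets.

\begin{proposition}\label{prop:lower}
Consider $d$ uncorrelated assets with $x_0=\mathbf 1$, $r=0$, $T=1$, whose volatilities range separately over a fixed interval of positive length. There is $c>0$ such that the following holds for large $d$. A randomized algorithm which uses only payoff values, and approximates $V$ within $c$ with probability $2/3$ for every payoff that is bounded by $1$ and $1$-Lipschitz in the log-prices, needs at least $e^{cd}$ evaluations in expectation on some such payoff.
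\end{proposition}

\section{A fixed-point equation for the Gamma term}\label{sec:fixed}

We first replace the rewards by a periodic source term. We then express the value through a contraction and discretize the uncertain variable. These steps introduce negative powers of the accuracy in the error bounds. Such losses are harmless, because the iteration converges geometrically.

\subsection{Localization}

Fix $\eta\in(0,\frac12]$ and set
\[
R:=2+\log(1/\eta),\qquad\T:=(\R/2R\mathbb Z)^k,\qquad\bar T:=T+1 .
\]
Multiply $g$ and $h$ by $\min\{1,R-|y|_\infty\}$ on $[-R,R]^k$ and extend them periodically in $y$. Call the results $g^R$ and $h^R$. Let $P_t$ be the semigroup generated by $\frac12\Tr[\Sigma_0\nabla_y^2]$, and define $g^\eta:=\eta^{-2}\int_0^{\eta^2}P_sg^R\,ds$ and
\[
U_\eta(y):=\sup_{\alpha\in\mathcal A}\E\Bigl[g^\eta(y+Y_T^\alpha,Z_T)+\int_0^Th^R(t,y+Y_t^\alpha,Z_t)\,dt\Bigr].
\]

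\begin{lemma}\label{lem:loc}
If $|y|_\infty\le\eta$, then $|U_\eta(y)-U|\le CL\eta$.
\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{The contraction}

Set $\kappa:=(1+\kappa_0)/2$. Choose $\beta>0$ with $\max|b|\le\beta(1-\kappa_0)/2$, and then $\lambda\ge1$ with $\lambda\Sigma_0\ge\beta^2I$. Define
\[
\mathcal Lv:=\bigl(\tfrac12\Tr[\Sigma_1\nabla_y^2v],\dots,\tfrac12\Tr[\Sigma_m\nabla_y^2v],\ \beta\nabla_yv\bigr),
\qquad
F(\gamma):=\max_{a\in A}\bigl(\theta(a),b(a)/\beta\bigr)^\top\gamma,
\]
for $\gamma\in\R^{m+k}$. Then $F$ is positively homogeneous and $\kappa$-Lipschitz, and
\begin{equation}\label{eq:split}
H(\nabla_y^2v,\nabla_yv)=\tfrac12\Tr[\Sigma_0\nabla_y^2v]+F(\mathcal Lv).
\end{equation}
Since the $\Sigma_i$ are linearly independent, evaluating $F$ amounts to evaluating $H$ once. Let $\Lambda(\xi)$ be the Fourier symbol of $\mathcal L$, and set $\mu(\xi):=\lambda+\frac12\xi^\top\Sigma_0\xi$. By (H1),
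\begin{equation}\label{eq:symbol}
|\Lambda(\xi)|^2\le\bigl(\tfrac12\xi^\top\Sigma_0\xi\bigr)^2+\beta^2|\xi|^2\le\mu(\xi)^2 .
\end{equation}

From now on $Z$ is stopped at time $T$, and $\E_t$ is the conditional expectation given its past up to time $t$. Let $\mathbb H$ be the space of progressively measurable $L^2(\T)$-valued processes on $[0,\bar T]$, scalar or vector-valued, with norm
\[
\|f\|^2:=\E\int_0^{\bar T}\|f_t\|_{L^2(\T)}^2\,dt .
\]
Processes are extended by zero after $\bar T$. We write $f_t[\xi]$, $\xi\in(\pi/R)\mathbb Z^k$, for the coefficients of $f_t$ in the orthonormal Fourier basis, and define $K$ by
\[
(Kf)_t[\xi]:=\E_t\int_0^\infty\Lambda(\xi)e^{-\mu(\xi)\tau}f_{t+\tau}[\xi]\,d\tau .
\]
The source term is
\[
\phi_t:=e^{\lambda t}\Bigl(h^R(t,\cdot,Z_t)\mathbf 1_{\{t<T\}}+\eta^{-2}g^R(\cdot,Z_T)\mathbf 1_{\{T\le t\le T+\eta^2\}}\Bigr).
\]
By (H2),
\begin{equation}\label{eq:Phi}
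\Phi:=\Bigl((2R)^k\,\E\int_0^{\bar T}\|\phi_t\|_{W^{1,\infty}(\T)}^2\,dt\Bigr)^{1/2}\le CLR^{k/2}\eta^{-1-q\sqrt k}.
\end{equation}
Finally, for $\gamma\in\mathbb H$, we put $\mathcal F(\gamma)_t(y):=\mathbf 1_{\{t<T\}}F(\gamma_t(y))$.

\begin{proposition}[Fixed-point representation]\label{prop:fixed}
The operator $K$ has norm at most $1$, and the equation
\begin{equation}\label{eq:fixed}
f=\phi+\mathcal F(Kf)
\end{equation}
has a unique solution in $\mathbb H$. It satisfies $\|f\|+\|\nabla_yf\|\le C\Phi$ and
\begin{equation}\label{eq:readout}
U_\eta=\E\int_0^{\bar T}e^{-\lambda t}P_tf_t\,dt\qquad\text{in }L^2(\T).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:symbol} and Jensen's inequality for the probability measure $\mu e^{-\mu\tau}d\tau$, where $\mu=\mu(\xi)$,
\begin{equation}\label{eq:jensen}
\E\bigl|(Kf)_t[\xi]\bigr|^2\le\int_0^\infty\mu e^{-\mu\tau}\,\E\bigl|f_{t+\tau}[\xi]\bigr|^2\,d\tau .
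\end{equation}
Integrating in $t$ and summing in $\xi$ gives $\|K\|\le1$. Hence \eqref{eq:fixed} is the fixed-point equation of a $\kappa$-contraction, and the solution map $\phi\mapsto f$ is $(1-\kappa)^{-1}$-Lipschitz. This map sends $0$ to $0$ and commutes with translations in $y$. Taking difference quotients gives the bounds on $f$ and $\nabla_yf$.

To prove \eqref{eq:readout}, suppose first that $g^R$ and $h^R$ are smooth in all variables, with bounded derivatives of every order. The equation \eqref{eq:BSB} is uniformly parabolic, its control set is compact, and its coefficients do not depend on time or space. With running reward $h^R$ and terminal condition $g^\eta$, it therefore has a unique solution $v\in\mathcal C_b^{1,2}$, which is the value function; see \cite[Theorem~IV.4.2 and Sections~IV.3, IV.7]{FS06}. In particular, $v$ is periodic in $y$ and $v(0,\cdot,0)=U_\eta$. Set
\[
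f_t:=\phi_t+\mathbf 1_{\{t<T\}}e^{\lambda t}F(\mathcal Lv)(t,\cdot,Z_t).
\]
This process is bounded, so it bel to $\mathbb H$. Apply It\^o's formula to $v$ along the uncontrolled process $(y+\Sigma_0^{1/2}(W_s-W_t),Z_s)_{s\in[t,T]}$. Using \eqref{eq:split} and $P_{T-t}g^\eta=\eta^{-2}\int_T^{T+\eta^2}P_{s-t}g^R\,ds$, we obtain
\[
e^{\lambda t}v(t,\cdot,Z_t)=\E_t\int_t^{\bar T}e^{-\lambda(s-t)}P_{s-t}f_s\,ds,\qquad t<T .
\]
Comparing Fourier coefficients gives $e^{\lambda t}\mathcal Lv(t,\cdot,Z_t)=(Kf)_t$. By homogeneity of $F$, the process $f$ solves \eqref{eq:fixed}. The case $t=0$ is \eqref{eq:readout}.

In general, regard $g^R$ and $h^R$ as $\mathcal C^0(\T)$-valued functions, square integrable under the law of $Z_T$ and under $dt\,\mathbb P(Z_t\in dz)$ respectively. Smooth functions with bounded derivatives are dense in these two spaces. Both sides of \eqref{eq:readout} are continuous on them: the left side by its definition, and the right side by the Lipschitz property of the solution map. This concludes the proof.
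\end{proof}

\subsection{Discretization of the uncertain factors}

Fix $N\ge2$ and divide $\T$ into $N^k$ equal cubes. Let $\Pi$ be the orthogonal projection onto functions that are constant on each cube. Let $\bar\phi_t$ be the function in the range of $\Pi$ which agrees with $\phi_t$ at the centers. Introduce the time scales
\[
J:=\lceil3\log_2N\rceil,\qquad\tau_j:=2^{j-J}\bar T,\qquad I_j:=[\tau_j,2\tau_j),\qquad0\le j<J .
\]
The intervals $I_j$ form a partition of $[\tau_0,\bar T)$. Let $\mathsf K_\tau$ be the Fourier multiplier with symbol $\Lambda(\xi)e^{-\mu(\xi)\tau}\mathbf 1_{\{|\xi|_\infty\le\pi N/R\}}$, and set
\[
(\bar Kf)_t:=\Pi\,\E_t\int_{\tau_0}^{\bar T}\mathsf K_\tau f_{t+\tau}\,d\tau .
\]
On the range of $\Pi$, the operator $\Pi\mathsf K_\tau$ is applied exactly in $CN^{2k}$ operations, by two finite Fourier sums.

\begin{proposition}\label{prop:disc}
The equation $\bar f=\bar\phi+\mathcal F(\bar K\bar f)$ has a unique solution in $\mathbb H$, and
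\[
\|\bar f\|\le C\Phi,\qquad\|\bar f-f\|\le CR\Phi/N .
\]
\end{proposition}

\begin{proof}
As in \eqref{eq:jensen}, $\|\bar K\|\le1$. Since $\|\bar\phi\|\le\Phi$, this gives existence, uniqueness and the first bound. It also gives
\[
(1-\kappa)\|\bar f-f\|\le\|\bar\phi-\phi\|+\|\bar Kf-Kf\| .
\]
The first term is at most $CR\Phi/N$. The second has three parts. By the Poincar\'e inequality on each cube, and because $K$ commutes with $\nabla_y$, we have $\|(1-\Pi)Kf\|\le CRN^{-1}\|\nabla_yf\|$. The frequencies $|\xi|_\infty>\pi N/R$ contribute at most the same amount. On the remaining frequencies $\mu\le CN^2$, so the times $\tau<\tau_0$ contribute at most $CN^2\tau_0\|f\|\le C\|f\|/N$. Proposition~\ref{prop:fixed} completes the proof.
\end{proof}

\section{Numerical evaluation by shared resimulation}\label{sec:mc}

It remains to approximate the conditional expectations in $\bar K$. We construct a random approximation of this operator, insert it in a multilevel iteration, and count the simulations that one evaluation requires.

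\subsection{Sampling from outdated information}

Our estimators depend on earlier simulations, which we include in the filtration. A \emph{noise} $\omega$ consists of $Z$ and of finitely many \emph{marks}. The marks are random elements, independent of each other and of $Z$, and each is attached to a deterministic time in $[0,\bar T]$. The information at time $t$ consists of the past of $Z$ and of the marks attached to times at most $t$. We use $\E_t$ and $\mathbb H$ for any such filtration. Adding independent marks does not change the conditional expectations of variables already defined, so $\bar K$ and $\bar f$ keep their meaning.

If $\omega'$ is an independent copy of $\omega$, let $\omega\oplus_u\omega'$ follow $\omega$ up to and including time $u$, and use the increments and marks of $\omega'$ afterwards. It has the law of $\omega$, and for every integrable $\Psi$,
\begin{equation}\label{eq:concat}
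\E_u[\Psi]=\E\bigl[\Psi(\omega\oplus_u\omega')\,\big|\,\omega\bigr].
\end{equation}

Fix a noise $\omega$ and an integer $M\ge1$. For each $j<J$, take a grid of mesh $\tau_j/M$ in $[0,\bar T]$, with an arbitrary shift, and add the point $0$ to it. The \emph{anchor} $u_j(t)$ is the last point of this grid that is at most $t$, so
\begin{equation}\label{eq:anchor}
0\le t-u_j(t)\le\tau_j/M .
\end{equation}
To each $j$ and each point $u$ of the $j$-th grid, attach a new mark at time $u$. It consists of $M$ independent pairs $(s_i,\omega_i)$, where $s_i$ is uniform on $(u+\tau_j,u+3\tau_j)$ and $\omega_i$ is an independent copy of $\omega$. For $f\in\mathbb H$, the corresponding \emph{packet} is the list
\[
\bigl(s_i,\ f_{s_i}(\omega\oplus_u\omega_i)\bigr)_{1\le i\le M}.
\]
It is known at time $u$ in the enlarged filtration. Define
\begin{equation}\label{eq:Khat}
(\widehat Kf)_t:=\Pi\sum_{j=0}^{J-1}\frac{2\tau_j}M\sum_{i=1}^M\mathbf 1_{\{s_i-t\in I_j\}}\,\mathsf K_{s_i-t}\,f_{s_i}(\omega\oplus_{u_j(t)}\omega_i),
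\end{equation}
where the $j$-th term uses the packet of scale $j$ at $u_j(t)$. This process is adapted to the enlarged filtration.

\begin{lemma}[Sampling error]\label{lem:sample}
For every noise, every choice of the shifts and every $f\in\mathbb H$,
\[
\|\widehat Kf-\bar Kf\|^2\le\frac2M\,\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\Pi$ has norm one, we may omit it from both operators. By \eqref{eq:anchor}, the window $t+I_j$ is contained in $[u_j(t)+\tau_j,u_j(t)+3\tau_j]$. Hence \eqref{eq:concat} gives
\[
\E\bigl[(\widehat Kf)_t\,\big|\,\omega\bigr]=\sum_j\int_{I_j}\mathsf K_\tau\,\E_{u_j(t)}[f_{t+\tau}]\,d\tau .
\]
We estimate the fluctuation around this mean and its difference from $\bar Kf$. These two errors are orthogonal.

\emph{Fluctuation.} Given $\omega$, the terms of \eqref{eq:Khat} are independent. The mean square fluctuation at time $t$ is therefore at most
\[
\sum_j\frac{2\tau_j}M\int_{I_j}\E\|\mathsf K_\tau f_{t+\tau}\|_{L^2(\T)}^2\,d\tau
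\le\frac2M\sum_\xi\int_0^\infty\tau\mu^2e^{-2\mu\tau}\,\E\bigl|f_{t+\tau}[\xi]\bigr|^2\,d\tau .
\]
Since $\int_0^\infty\tau\mu^2e^{-2\mu\tau}d\tau=\frac14$, its integral in $t$ is at most $\|f\|^2/(2M)$.

\emph{Bias.} Fix $\xi$. For $t\le s$, let
\[
e_s(t):=\E\bigl|\E_{\max(t,0)}f_s[\xi]\bigr|^2 .
\]
This function is nondecreasing in $t$ and bounded by $\E|f_s[\xi]|^2$. If $\tau\in I_j$ and $s=t+\tau$, orthogonality of martingale increments and \eqref{eq:anchor} give
\[
\E\bigl|(\E_t-\E_{u_j(t)})f_s[\xi]\bigr|^2=e_s(t)-e_s(u_j(t))\le e_s(t)-e_s(t-\tau/M).
\]
Apply Jensen's inequality as in \eqref{eq:jensen}, integrate in $t$, and change variables from $t$ to $s$. With $\chi:=1+1/M$, the squared bias at frequency $\xi$ is at most
\[
\int_0^{\bar T}\int_0^\infty\mu e^{-\mu\tau}\bigl(e_s(s-\tau)-e_s(s-\chi\tau)\bigr)\,d\tau\,ds .
\]
Rescaling $\tau$ in the second term, the inner integral equals
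\[
\int_0^\infty\Bigl(\mu e^{-\mu\tau}-\frac\mu\chi e^{-\mu\tau/\chi}\Bigr)e_s(s-\tau)\,d\tau
\le\Bigl(1-\frac1\chi\Bigr)\E\bigl|f_s[\xi]\bigr|^2,
\]
because $e^{-\mu\tau/\chi}\ge e^{-\mu\tau}$ and $e_s\ge0$. Summing in $\xi$ bounds the squared bias by $\|f\|^2/(M+1)$. Adding the two estimates proves the lemma.
\end{proof}

No regularity of $f$ is used in this proof. This is essential, since the lemma will be applied to differences of noisy estimators.

\subsection{The multilevel scheme}

Set
\[
\vartheta:=\frac{1+\kappa}2,\qquad Q:=\bigl\lceil256(1-\kappa)^{-2}\bigr\rceil .
\]
We define noises $\omega^n$ and processes $f^n$ adapted to them. Start with $\omega^0:=Z$, $f^{-1}:=0$ and $f^0:=\bar\phi$. For $n\ge1$ and $0\le l<n$, let $\widehat K^{n,l}$ be the operator \eqref{eq:Khat} built on the noise $\omega^l$, with $M=Q^{n-l}$ and with new independent marks. Let $\omega^n$ be $\omega^{n-1}$ together with these marks, and set
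\begin{equation}\label{eq:scheme}
f^n:=\bar\phi+\mathcal F\Bigl(\sum_{l=0}^{n-1}\widehat K^{n,l}(f^l-f^{l-1})\Bigr).
\end{equation}
Every $f^n_t$ lies in the range of $\Pi$, and is thus a vector of $N^k$ numbers.

\begin{proposition}[Geometric convergence]\label{prop:conv}
For every choice of the shifts and every $n\ge-1$,
\[
\|f^n-\bar f\|\le\vartheta^{n+1}\|\bar f\| .
\]
\end{proposition}

\begin{proof}
Let $E_n:=\|f^n-\bar f\|$. The case $n=-1$ is an equality. For $n\ge0$, the sum $\sum_{l<n}\bar K(f^l-f^{l-1})$ equals $\bar Kf^{n-1}$. Lemma~\ref{lem:sample} and the triangle inequality give
\[
E_n\le\kappa E_{n-1}+\sqrt2\sum_{l=0}^{n-1}Q^{-(n-l)/2}(E_l+E_{l-1}).
\]
By induction, $E_l+E_{l-1}\le2\vartheta^l\|\bar f\|$ for $l<n$. Moreover, $(\vartheta\sqrt Q)^{-1}\le(1-\kappa)/8$. Therefore
\[
E_n\le\vartheta^n\|\bar f\|\Bigl(\kappa+2\sqrt2\sum_{i\ge1}(\vartheta\sqrt Q)^{-i}\Bigr)
\le\vartheta^n\|\bar f\|\Bigl(\kappa+\frac{2\sqrt2}7(1-\kappa)\Bigr)\le\vartheta^{n+1}\|\bar f\| .\qedhere
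\]
\end{proof}

\subsection{Inheritance of packets and cost}

Call $\iota=(n,l,j)$ a \emph{label}. It has its own grid, of mesh $\tau_jQ^{-(n-l)}$, with anchors $u_\iota(t)$. Its packets contain values of $f^l-f^{l-1}$.

We compute \eqref{eq:scheme} by a recursion on \emph{nodes}. A node has an order $n_0$, a branching time $u$ with a given value $Z_u$, and a time $t\ge u$. It computes $f^0_t,\dots,f_t^{n_0}$ as follows.
\begin{enumerate}
\item For each label $\iota=(n,l,j)$ with $n\le n_0$, find $u_\iota(t)$. The label is \emph{old} if $u_\iota(t)\le u$, and \emph{new} otherwise. At the root, $u=0$ and all labels are declared new.
\item Starting from $Z_u$, simulate $Z$ at the anchors of the new labels and at $t$. Compute $f_t^0=\bar\phi_t$.
\item For $n=1,\dots,n_0$ in this order, obtain the packets of the labels $(n,l,j)$ and then compute $f_t^n$ by \eqref{eq:Khat} and \eqref{eq:scheme}.
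\begin{itemize}
\item For an old label, use the packet held by the parent.
\item For a new label $\iota$, draw the $Q^{n-l}$ times $s_i$. For each $s_i\le\bar T$, call a child of order $l$, with branching time $u_\iota(t)$ and time $s_i$, which returns $f^l_{s_i}-f^{l-1}_{s_i}$. If $s_i>\bar T$, the entry is zero.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:exact}
For any fixed shifts, a root of order $n$ and time $t$ returns an exact sample of $f_t^n$.
\end{lemma}

\begin{proof}
Consider a parent with time $t$, and a child with branching time $u$ and time $s$, created for the label $(n,l,j)$. By \eqref{eq:anchor}, $u\le t\le u+\tau_j<s$. Let $\iota'=(n',l',j')$ be old for the child, and set $u':=u_{\iota'}(s)\le u$. The grid of $\iota'$ has no point in $(u',s]$, so $u_{\iota'}(t)=u'$ as well. The packet at $u'$ depends only on the noise up to and including time $u'$, where the noises of the parent and of the child agree. It is therefore the same packet for both. The parent already holds it, because $n'\le l<n$.

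The child's increments of $Z$ after $u$, and the marks of its new labels, belong to its own independent copy of the noise. By the same argument, its descendants use this copy only through the packets that it passes on and the values of $Z$ at its new anchors. Drawing these variables when the child is called thus reproduces the law in \eqref{eq:scheme}.
\end{proof}

We now take the shifts to be random, independent across labels, and uniform over one mesh. They are drawn once for each root, independently of all other randomness.

\begin{proposition}[Size of the tree]\label{prop:count}
A root of order $n$ generates at most $(100Q^2)^n\,2^{J/2}$ nodes in expectation.
\end{proposition}

\begin{proof}
A node other than the root is determined by the labels $\iota_r=(n_r,l_r,j_r)$ and the sample indices $i_r\le Q^{n_r-l_r}$ along its ancestry. These satisfy
\[
n\ge n_1>l_1\ge n_2>l_2\ge\cdots,
\]
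so the labels of one ancestry are distinct. Assign in advance to each such sequence the uniform variable used to draw its time. The branching time $u_r$ and the time $t_r$ of the $r$-th node then depend on the shifts only through those of $\iota_1,\dots,\iota_r$. Also, $t_r-u_r\le3\tau_{j_r}$.

The next node exists only if the grid of $\iota_{r+1}$ meets $(u_r,t_r]$. The shift of this grid is independent of the ancestry so far. The conditional probability of this event is therefore at most
\[
\min\Bigl\{1,\frac{3\tau_{j_r}Q^{n_{r+1}-l_{r+1}}}{\tau_{j_{r+1}}}\Bigr\}
\le3Q^{n_{r+1}-l_{r+1}}\min\{1,2^{j_r-j_{r+1}}\}.
\]
With $j_0:=J$, the right-hand side exceeds one for $r=0$, so the bound also holds at the root. Summing over ancestries, the expected number of nodes is at most $\mathcal N(n,J)$, where
\[
\mathcal N(n,j):=1+\sum_{0\le l<n'\le n}\ \sum_{j'=0}^{J-1}3Q^{2(n'-l)}\min\{1,2^{j-j'}\}\,\mathcal N(l,j').
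\]
Let $B:=100Q^2$. We show by induction that $\mathcal N(n,j)\le B^n2^{j/2}$, which is clear for $n=0$. The sum over scales is bounded independently of $J$:
\[
\sum_{j'}\min\{1,2^{j-j'}\}\,2^{j'/2}\le2^{j/2}\sum_{i\in\mathbb Z}2^{-|i|/2}\le6\cdot2^{j/2}.
\]
The sum over levels satisfies
\[
\sum_{0\le l<n'\le n}Q^{2(n'-l)}B^l\le\frac1{99}\sum_{n'=1}^nB^{n'}\le\frac2{99}B^n .
\]
Hence $\mathcal N(n,j)\le1+\frac{36}{99}B^n2^{j/2}\le B^n2^{j/2}$ for $n\ge1$.
\end{proof}

\begin{remark}
Without inheritance, the same count would give $(CJ)^n$. Since both $J$ and $n$ are of order $\log(1/\epsilon)$, that bound is not polynomial. With inheritance, a short branch seldom creates a much longer one, and the number of scales enters only once, through $2^{J/2}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $p_0:=k/2+3+q\sqrt k$ and $N:=\lceil\eta^{-p_0}\rceil$, and let $n$ be the least integer with $\vartheta^n\le1/N$. Independently of each other and of the noise, draw $t$ uniformly on $[0,\bar T]$, $\zeta$ uniformly on $[-\eta,\eta]^k$, and a standard Gaussian vector $\mathsf g\in\R^k$. Run a root of order $n$ at time $t$, and set
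\[
y:=\zeta+\sqrt t\,\Sigma_0^{1/2}\mathsf g\pmod{2R},\qquad\Xi:=\bar Te^{-\lambda t}f_t^n(y).
\]
The output $\widehat U$ is the average of $N^2$ independent copies of $\Xi$.

\emph{Error.} Given $t$, the density of $y$ on $\T$ is at most $(2\eta)^{-k}$. Thus, for every $\psi\in\mathbb H$,
\[
\E\bigl|\bar Te^{-\lambda t}\psi_t(y)\bigr|^2\le\bar T(2\eta)^{-k}\|\psi\|^2 .
\]
By \eqref{eq:readout}, the mean of $\bar Te^{-\lambda t}f_t(y)$ is $\E U_\eta(\zeta)$. Lemma~\ref{lem:loc} and Propositions~\ref{prop:disc} and~\ref{prop:conv} now give
\[
|\E\Xi-U|\le CL\eta+C\eta^{-k/2}R\Phi/N,\qquad\E\Xi^2\le C\eta^{-k}\Phi^2 .
\]
These bounds hold for every value of the shifts, and hence also on average. Using \eqref{eq:Phi} and $R^{k/2+1}\le C/\eta$, we obtain
\[
\bigl(\E|\widehat U-U|^2\bigr)^{1/2}\le CL\eta+CL\,\eta^{-k/2-2-q\sqrt k}N^{-1}\le C_1L\eta .
\]
We may assume $C_1\ge2$, and we choose $\eta:=\epsilon/C_1$.

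\emph{Cost.} A node evaluates the rewards at most $N^k$ times. It handles at most $n^2J$ labels and simulates $Z$ at no more than $n^2J+1$ times. It applies an operator $\Pi\mathsf K_\tau$ at most $4JQ^n$ times, and evaluates $F$ at most $nN^k$ times. Including the sorting of its anchors, its own work is at most $CdJ^2Q^nN^{2k}$. We have $2^{J/2}J^2\le CN^2$. By Proposition~\ref{prop:count}, the total expected work is therefore at most
\[
CdN^{2k+4}(100Q^3)^n\le Cd\,\epsilon^{-p},
\qquad
p:=p_0\Bigl(2k+4+\frac{\log(100Q^3)}{\log(1/\vartheta)}\Bigr).
\]
The number of reward evaluations obeys the same bound without the factor $d$. \qed

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(i) Let $c_\pm$ be the endpoints, which we may take to be distinct. Set
\[
\Sigma_0:=\frac{c_++c_-}2,\qquad
\kappa_0:=\max_{|\xi|=1}\frac{|\xi^\top(c_+-c_-)\xi|}{\xi^\top(c_++c_-)\xi}\in(0,1),\qquad
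\Sigma_1:=\frac{c_+-c_-}{2\kappa_0}.
\]
Then (H1) holds with $m=1$.

(ii) Let $(E_i)$ be an orthonormal basis of $\mathbb S^k$, and take $\Sigma_i:=\Sigma_0^{1/2}E_i\Sigma_0^{1/2}$. By Parseval's identity, $\sum_i(\xi^\top\Sigma_i\xi)^2=(\xi^\top\Sigma_0\xi)^2$ and $|\theta|=|\Sigma_0^{-1/2}c\,\Sigma_0^{-1/2}-I|$.

(iii) Take $\Sigma_0:=\diag(s,I_{k-1})$ with $s:=\bar\sigma^4/s_0^2$. The square of the norm in (ii) is
\[
\Bigl(1-\frac vs\Bigr)^2+\frac{2|\varrho|^2}s=1-\frac{2(v-|\varrho|^2)}s+\frac{v^2}{s^2}\le1-\frac{s_0^2}s .
\]

(iv) Let $\bar c:=\frac12\Tr c$ and $c_*:=\frac32\underline\sigma^2$. We have
\[
\bar c-\sqrt{\det c}=\tfrac12(\sigma^1-\sigma^2)^2+\sigma^1\sigma^2\bigl(1-\sqrt{1-\rho^2}\bigr)\le1.04\,\underline\sigma^2,
\qquad
\bar c+\sqrt{\det c}\ge1.86\,\underline\sigma^2,
\]
where $\sigma^1,\sigma^2$ denote the two volatilities. Hence $\det c-(\bar c-c_*)^2$ is bounded away from zero. For $s>c_*$, take
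\[
\Sigma_0:=sI,\quad\Sigma_1:=\sqrt{s(s-c_*)}\,I,\quad
\Sigma_2:=\sqrt{sc_*}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\Sigma_3:=\sqrt{sc_*}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $\sum_{i\ge1}(\xi^\top\Sigma_i\xi)^2=s^2|\xi|^4$. Moreover, uniformly in $c$,
\[
|\theta|^2=\frac{(s-\bar c)^2}{s(s-c_*)}+\frac{\bar c^2-\det c}{sc_*}=1-\frac{\det c-(\bar c-c_*)^2}{sc_*}+O(s^{-2}).
\]
It suffices to take $s$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write the interval of variances as $[v-\Delta,v+\Delta]$, and use the coordinates $y:=\log x+\frac v2\mathbf 1$. Set $K_0^2:=v+\Delta+\Delta^2/4$ and $c_1:=\min\{\Delta/8,1\}$. For $\pi\in\{-1,1\}^d$, consider the payoff
\[
g_\pi(y):=\Bigl(\min\Bigl\{\frac{\pi^\top y}d-\frac\Delta4,\ K_0+2-\frac{|y|}{\sqrt d},\ c_1\Bigr\}\Bigr)^+ .
\]
It is bounded by $1$ and $1$-Lipschitz. Under the constant variances $v-\pi^i\Delta$, the terminal coordinates are independent Gaussian variables with means $\pi^i\Delta/2$ and second moments at most $K_0^2$. By Chebyshev's inequality, $g_\pi=c_1$ with probability tending to one, uniformly in $\pi$. Its price is thus at least $c_1/2$ for large $d$.

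For fixed $y$ and uniform $\pi$, Hoeffding's inequality gives $\mathbb P(g_\pi(y)\ne0)\le e^{-c_2d}$, where $c_2:=\Delta^2/(32(K_0+2)^2)$. Run an algorithm of accuracy $c_1/5$ on the payoffs $0$ and $g_\pi$, with the same randomness. The outputs must differ with probability at least $1/3$. They agree unless $g_\pi$ is nonzero at one of the points queried for the zero payoff. The expected number of these points is therefore at least $e^{c_2d}/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Since $b$ and $A$ are bounded, $\sup_{\alpha\in\mathcal A,\,t\le T}\E e^{c|Y_t^\alpha|}$ is finite for every $c>0$, with a bound independent of $d$. Fix $z$, omit it from the notation, and write $\Theta:=\|g(\cdot,z)\|_q$.

The representative in $[-R,R]^k$ of a point $y'\in\R^k$ has norm at most $|y'|$. Hence $\|g^R\|_q\le2\Theta$. Since $g^R=g$ on $\{|y'|\le R-1\}$,
\[
|g^R(y')-g(y')|\le3\Theta e^{q|y'|}\mathbf 1_{\{|y'|>R-1\}}\le3\Theta e^{(q+1)|y'|}e^{1-R}\le3\eta\Theta e^{(q+1)|y'|}.
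\]
Next, $g^\eta(y+y')$ is the mean of $g^R(y'+\zeta)$, where $\zeta:=y+\eta\sqrt\upsilon\,\Sigma_0^{1/2}\mathsf g$, with $\upsilon$ uniform on $[0,1]$ and $\mathsf g$ an independent standard Gaussian vector. For $|y|_\infty\le\eta$, it follows that
\[
|g^\eta(y+y')-g^R(y')|\le2\Theta e^{q|y'|}\,\E\bigl[|\zeta|e^{q|\zeta|}\bigr]\le C\eta\Theta e^{q|y'|}.
\]
The same estimates hold for $h$, with $\zeta=y$. Substitute $(y',z)=(Y_T^\alpha,Z_T)$ for $g$ and $(y',z)=(Y_t^\alpha,Z_t)$ for $h$. By the Cauchy-Schwarz inequality and (H2), the expected rewards defining $U_\eta(y)$ and $U$ differ by at most $CL\eta$, uniformly in $\alpha$. Taking suprema proves the lemma.
\end{proof}

\end{document}
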